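# Non-Stationary Inventory Control: The Blessing of Caution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a seller who learns to replenish one product under lost sales, a fixed ordering cost and a lead time. She observes only her sales, and the demand distribution drifts. Cheung, Simchi-Levi and Zhu (2019) treated the case of zero lead time as a non-stationary Markov decision process (MDP). Their guarantee needs a known variation budget and a positive probability for every demand value, and it is multiplied by both the number of stock levels and a bound on the diameter. We remove these requirements and determine the minimax dynamic regret. Let $B\ge1$ bound the Wasserstein variation of demand over $T$ periods, and let $D$ bound the ratio of capacity to mean demand. For divisible goods, given costs and lead time, and $D$ above a constant, the minimax regret is $\tilde\Theta(\min\{T,\,B^{1/3}T^{2/3}+BD\})$. With $L$ stationary pieces it is $\tilde\Theta(\min\{T,\,\sqrt{LT}+(L-1)D\})$. One algorithm attains both rates without knowing $B$, $L$ or $D$. It competes with the optimal policy, and its regret is polynomial in the lead time.

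The quantity $D$ plays the role of the diameter. In general MDPs the diameter must multiply the cost of learning. Here it appears only in a separate term, the cost of stock stranded by a collapse of demand. The algorithm achieves this by limiting its optimism. It first finds, through trial orders of doubling size, how much stock can be sold quickly. It then explores below that level by granting itself a rebate on the holding cost.

## 1. Introduction

Consider a decision-maker (DM) who manages the stock of a single product. In each period she may place an order, and she then serves as much of a random demand as she can. Her goal is to earn nearly as much as a seller who knows the demand distributions. Four difficulties stand in her way.

- **Irreversibility:** Stock leaves only by being sold. When demand is weak, one large order can be costly for a long time.
- **Drift:** The demand distribution changes, gradually or abruptly, by an unknown amount.
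- **Censoring:** Demand in excess of the stock is not observed. An empty shelf gives no information.
- **Complex optimal policies:** With a fixed cost or a lead time, base-stock policies are not optimal in general. The number of states grows exponentially with the lead time.

### 1.1 Motivating Examples

**Example 1 (Spare Parts).** A distributor imports a part in shipments that carry a fixed charge and take weeks to arrive. Demand may be negligible for years and then rise as equipment ages. She must hold some stock to notice the rise, but a full shipment bought too early could sit unsold.

**Example 2 (Fashion Goods).** A retailer sells an item whose popularity can end without warning. She profits only by holding stock, and whatever she holds on the day that demand falls is stranded.

In both examples the diameter of the underlying MDP, which measures the time needed to move between states, is very large or infinite.

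### 1.2 Different Scenarios of Inventory Learning

Table 1 lists the closest models with lost sales and censored demand. Among them, only Cheung et al. (2019) combine a fixed cost with drift. They control the diameter by assuming that every demand value has probability at least $\zeta>0$. Their broader thesis is that controlled dynamics and outside change together create a difficulty that neither creates alone. We ask how large this difficulty is in inventory control once that assumption is dropped.

| | Fixed cost | Lead time | Change in demand | Benchmark |
|---|---|---|---|---|
| Huh and Rusmevichientong (2009) | no | no | none | optimal policy |
| Zhang et al. (2020), Agrawal and Jia (2022) | no | yes | none | best base-stock policy |
| Yuan et al. (2021) | yes | no | none | optimal policy |
| Cheung et al. (2019) | yes | no | known budget | optimal policy |
| Amiri et al. (2026) | no | yes | unknown number of changes | best base-stock policy |
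| This paper | yes | yes | unknown budget and number of changes | optimal policy |

*Table 1. Learning models with lost sales and censored demand.*

### 1.3 Summary of Main Contributions

- We give a parameter-free algorithm whose dynamic regret for divisible goods is
$$\tilde O\big(\min\{\sqrt{LT},\ \sqrt T+B^{1/3}T^{2/3}\}+BD\big)$$
for every sequence of demand distributions (Theorem 1). The bound also holds against the optimal policy that knows all future distributions. With stationary demand it is $\tilde O(\sqrt T)$, uniformly over all distributions.
- We prove matching lower bounds for every lead time and all costs under which ordering can be profitable (Theorem 2). They hold even if the DM knows $B,L,D$ and observes lost demand.
- The two bounds show that irreversibility and drift interact through the single term $BD$. It does not affect the rate until $D$ reaches $(T/B)^{2/3}$.
- In the integer model of Cheung et al. (2019), with fixed cost ratios, our bound is smaller than theirs by at least the square of the capacity, up to logarithms (Corollary 2).

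### 1.4 Paper Organization

Section 2 states the model and Section 3 reviews earlier work. Section 4 describes one episode of the algorithm, and Section 5 assembles episodes into a parameter-free method. Section 6 proves the lower bounds. Section 7 treats integer demand with positive probabilities, and Section 8 concludes. The remaining proofs are in the appendix.

## 2. Problem Formulation

### 2.1 Notation

The horizon is $T\ge2$, and $[T]=\{1,\dots,T\}$. An *interval* is a set of consecutive periods. We write $x^+=\max\{x,0\}$. The letter $C$ denotes an absolute constant that may change from line to line. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ln T$ and, unless it is displayed, the dependence on costs and lead time.

### 2.2 Learning Protocol

**Model Primitives:** Quantities are measured as fractions of capacity. They lie in $\mathcal Q=\{0,1/S,\dots,1\}$ for indivisible goods, or in $\mathcal Q=[0,1]$ for divisible goods, in which case we put $S=\infty$. The lead time is an integer $\ell\ge0$.

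A state is $s=(s^0,\dots,s^\ell)\in\mathcal Q^{\ell+1}$, where $s^0$ is on hand and $s^j$ arrives in $j$ periods. Its *position* is $|s|=\sum_js^j\le1$. The system starts empty. Period $t$ has three steps.

1. The DM orders $q_t\in\mathcal Q$ with $|s_t|+q_t\le1$. The order is added to coordinate $\ell$. Coordinate $0$ is now the stock on hand, $I_t$.
2. Demand $X_t\in\mathcal Q$ is drawn, and the DM observes the sales $Y_t=\min\{X_t,I_t\}$. Truncating demand at capacity loses no generality.
3. The sales leave the stock, and outstanding orders move one period closer.

The cost in period $t$ is
$$f\mathbf 1[q_t>0]+c_{\rm buy}q_t+c_{\rm lost}(X_t-Y_t)+h(I_t-Y_t),$$
with $h>0$ and $f\ge0$. We refund the final position at cost, which changes the total by at most $c_{\rm buy}$. If $c_{\rm lost}-c_{\rm buy}\le f$, it is optimal never to order. Otherwise choose the unit of money so that $c_{\rm lost}+h-c_{\rm buy}=1$. Then $h+f<1$, and the total cost equals $c_{\rm lost}\sum_tX_t-\sum_tR_t$, where
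$$R_t=Y_t-hI_t-f\mathbf 1[q_t>0]\in[-1,1].$$
The DM therefore maximizes $\sum_tR_t$. This observable pseudo-reward follows Agrawal and Jia (2022). Throughout,
$$m=\ell+\lceil1/h\rceil .$$

**Exogeneity:** Demands are independent, with laws fixed in advance and unknown to the DM. We identify a law with its tail $G(x)=\Pr(X>x)$ and put
$$\mu_G(y)=\mathbb E_G\min\{X,y\}=\int_0^yG,\qquad d(G,G')=\int_0^1|G-G'|.$$
Thus $d$ is the Wasserstein distance. Let $G_t$ be the law of $X_t$, and write $\mu_t=\mu_{G_t}$. The variation on an interval $J$ is $\Delta(J)=\sum_{t,t+1\in J}d(G_t,G_{t+1})$. Define
$$B=\Delta([T]),\qquad L=1+\#\{t<T:G_t\ne G_{t+1}\},\qquad D=\min\Big\{T,\ \max_t\frac1{\mu_t(1)}\Big\},$$
$$\Gamma=\min\{\sqrt{LT},\ \sqrt T+B^{1/3}T^{2/3}\}.$$

**Dynamic Regret:** The DM knows only $T,S,\ell,h,f$. Let $\rho(G)$ be the optimal long-run average reward from the empty state under i.i.d. demand with known law $G$. Put $\rho_t^*=\rho(G_t)$, so that $0\le\rho_t^*\le\mu_t(1)$. As in Cheung et al. (2019),
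$$\text{Dyn-Reg}_T=\sum_{t=1}^T(\rho_t^*-\mathbb E R_t).$$

**Remark 1 (Comparison with MDP Parameters).** Selling a full shelf takes between $1/\mu_G(1)$ and $2/\mu_G(1)$ periods in expectation, by Wald's identity. Hence, in the model of Cheung et al., $D$ is at most the maximum diameter. Since $d$ is at most the total variation distance, $B$ is at most half of their transition budget $B_p$.

Let $\mathrm{OPT}$ be the largest expected total reward of a policy that knows $G_1,\dots,G_T$ and sees all past demands. Our upper bound also applies to this benchmark, by the following result, proved in Appendix A.4.

**Proposition 1.** $\mathrm{OPT}\le\sum_t\rho_t^*+Cm\Gamma$.

## 3. Related Works

### 3.1 Reinforcement Learning in Non-Stationary MDPs

Jaksch et al. (2010) studied MDPs with finitely many changes. Ortner et al. (2019) and Cheung et al. (2019) gave bounds in terms of variation. Wei and Luo (2021) obtained the rates $\sqrt{LT}$ and $B^{1/3}T^{2/3}$ when either the diameter or the amount of change is known.

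All of these bounds are multiplied by powers of the diameter and of the numbers of states and actions. This cannot be avoided in general: the lower bound of Mao et al. (2020) carries the diameter to the power $2/3$.

Our restart layer is an adaptation of Wei and Luo's MASTER, which builds on Auer et al. (2019) and Chen et al. (2019). The random multi-scale schedule and the two tests are their ideas. We prove what we need directly, because our system can be reset only by waiting for a random and possibly unbounded time.

### 3.2 Inventory Learning with Stationary Demand

Square-root regret is known without fixed cost or lead time (Huh and Rusmevichientong 2009), with a fixed cost alone (Yuan et al. 2021), and with a lead time against the best base-stock policy (Zhang et al. 2020, Agrawal and Jia 2022). In the stationary bound of Agrawal and Jia, a depletion time already enters additively.

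Bounds on optimal orders and on the marginal value of stock have a long history in lost-sales theory (Morton 1969, Zipkin 2008). Lemmas 1 and 2 belong to that tradition.

### 3.3 Inventory Learning with Changing Demand

Chen (2021) studies shifting discrete demand. Amiri et al. (2026) track the best base-stock policy, and obtain order-optimal regret for lost sales with zero lead time. Neither allows a fixed ordering cost.

Hihat et al. (2023) show that vanishing demand can force linear regret in online inventory problems. Our term $BD$ quantifies this effect under a variation budget. The other half of our lower bound uses the block construction of Besbes et al. (2014).

## 4. The Scout-and-Rebate Algorithm

### 4.1 Design Challenge: Failure of Unrestricted Optimism

A DM who forgets old data and then acts optimistically may fill the shelf to learn whether demand has returned. If demand is $1/D$ per period, this costs order $hD$ each time. The diameter then multiplies the number of times she forgets.

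There is also the obstacle identified by Cheung et al. (2019). Different parts of the demand distribution are observed at different times, so the estimated model need not resemble any true one. Here the estimated tail need not even be monotone.

### 4.2 Design Overview

An episode of the Scout-and-Rebate algorithm, `SCORE`, first chooses a cap on the position. The cap must be low enough for stock to sell quickly, and high enough to cost nothing in the long run. These two requirements overlap, so a doubling search can meet both.

The DM then projects her estimate onto the laws under which the cap sells quickly. She solves the resulting inventory problem with a reduced holding cost. The confidence intervals are not widened for drift.

We use the constants
$$\theta=\frac1{4m},\qquad \Lambda=66hm,\qquad \iota=\lceil8\ln T\rceil,\qquad k=(132m)^2\iota .$$
Note that $1\le hm\le m$. Let $y_0$ be the smallest element of $\mathcal Q$ that is at least $1/T$, so $y_0\le1/T+1/S$. The *levels* are the distinct numbers $\min\{2^jy_0,1\}$, $j\ge0$. There are at most $\iota$ of them.

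### 4.3 Policy Construction

#### 4.3.1 Safe and Ample Caps

**Definition 1.** A cap $\kappa\in\mathcal Q$ is *safe* for $G$ if $\mu_G(\kappa)\ge\theta\kappa/8$. It is *ample* for $G$ if $\kappa>0$ and $\mu_G(\kappa)\le\theta\kappa$.

A *holding function* is a nondecreasing, $h$-Lipschitz function $H$ with $H(0)=0$. The system $(\kappa,G,H)$ has position at most $\kappa$, i.i.d. demand $G$, and reward $Y-H(I)-f\mathbf 1[q>0]$. We omit $H$ when $H(x)=hx$.

**Lemma 1.** If $\kappa$ is safe for $G$, there are a number $\rho(\kappa,G,H)\in[0,1]$ and a bias function $\gamma$, with $\gamma(0)=0$ and $|\gamma|\le\Lambda$, such that for all $|s|\le\kappa$,
$$\rho(\kappa,G,H)+\gamma(s)=\max_{q:\,|s|+q\le\kappa}\Big\{\mathbb E_G[Y+\gamma(s')]-H(I)-f\mathbf 1[q>0]\Big\}.\tag{1}$$
Here $s'$ is the next state. For every feasible $(s,q)$ and any laws $G',G''$,
$$\big|(\mathbb E_{G'}-\mathbb E_{G''})[Y+\gamma(s')]\big|\le\Lambda\int_0^I|G'-G''|.\tag{2}$$

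By (1), $\rho(\kappa,G,H)$ is the optimal average reward of its system. In particular, $\rho(\kappa,G)\le\rho(G)$. In the next two lemmas, policies may depend on all past demands.

**Lemma 2.** Consider $n$ periods of independent demand, starting empty. If $\kappa$ is ample for every one of the $n$ laws, then imposing the cap $\kappa$ lowers the optimal expected reward by at most $2m$.

For a finite nonempty set $\mathcal G$ of laws, let $y$ be the lowest level that is ample for all its members. Define $\kappa^*(\mathcal G)$ to be $0$ if $y=y_0$, to be $y$ if $y>y_0$, and to be $1$ if no such level exists. Write $\kappa^*(G)$ for a single law.

**Lemma 3.**

(a) The cap $\kappa^*(\mathcal G)$ is safe for some member of $\mathcal G$. Over $n$ periods with laws in $\mathcal G$, starting empty, imposing it costs at most $2m+2n/T$.

(b) For all laws, $|\rho(G)-\rho(G')|\le\Lambda d(G,G')+2/T$.

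(c) Let $\kappa\ge\kappa^*(G')$ be safe for $G$. If $H(x)+\Lambda\int_0^x|G-G'|\le hx+\eta$ on $[0,\kappa]$, then $\rho(\kappa,G,H)\ge\rho(G')-\eta-2/T$.

These lemmas are proved in Appendix A.

#### 4.3.2 Scouting

A *trial* at level $y$ starts from the empty state. The DM orders $y$, notes the sales in the period when it arrives, and orders nothing more until the system is empty. The arrival period is called a *noted period*. A level *passes* if the average noted sales over $k$ trials are at least $\theta y/2$.

#### 4.3.3 Estimation and Rebate

Given a window $W$ of past periods, put
$$N(x)=\#\{t\in W:I_t>x\},\qquad \hat G(x)=\frac{\#\{t\in W:Y_t>x\}}{N(x)},\qquad \mathrm{rad}(x)=\sqrt{\frac{\iota}{N(x)}} .$$
Given a cap $\kappa$, let $\tilde G$ minimize
$$\mathrm{pen}(G)=\int_0^\kappa\big(|G-\hat G|-\mathrm{rad}\big)^+\tag{3}$$
over the laws on $\mathcal Q$ for which $\kappa$ is safe.

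This is a feasible linear program. Indeed, $\hat G$ and $\mathrm{rad}$ are step functions. Averaging $G$ over each common step preserves monotonicity and $\mu_G(\kappa)$, and does not increase (3).

The rebated holding function is
$$H(x)=hx-2\Lambda\int_0^x\mathrm{rad}.\tag{4}$$

**Algorithm 1 (`SCORE`, one episode).** The input is a window start $\sigma$, no later than the first period of the episode. The episode may be ended from outside at any stage.

1. **Clear.** Order nothing until the system is empty.
2. **Scout.** Test the levels in increasing order, stopping at the first level $y$ that fails. Set $\kappa=0$ if $y=y_0$, and $\kappa=y$ otherwise. If every level passes, set $\kappa=1$.
3. **Plan.** In the current period $t$, compute (3) and (4) from $W=[\sigma,t-1]$. Solve (1) for $(\kappa,\tilde G,H)$, and call its average reward $U$.
4. **Run.** Follow a maximizing policy of (1) until the episode ends.

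If $\kappa>0$, the window contains $k$ trials at level $\kappa$. Thus $N(x)\ge k$ and $2\Lambda\,\mathrm{rad}(x)\le h$ for all $x<\kappa$. So $H$ is a holding function, and Lemma 1 applies. If $\kappa=0$, the DM stays empty and $U=0$.

Periods spent in stage 4 are *run periods*. All others are *idle*.

### 4.4 Performance Analysis: Optimism Below a Safe Cap

For a window $W$, let $\bar G(x)$ be the average of $G_t(x)$ over the periods $t\in W$ with $I_t>x$. Consider two events.

- **(E1)** For every window, $\int_{\{N>0\}}(|\hat G-\bar G|-\mathrm{rad})^+\le1/T$.
- **(E2)** In every completed test of a level $y$, the average noted sales are within $\theta y/4$ of the average of $\mu_t(y)$ over its noted periods.

**Lemma 4.** Both events hold with probability at least $1-C/T$. On (E2), every episode has the following properties.

(a) Each level above $y_0$ that is tried, and also the adopted cap, is safe for $G_{t'}$ at some earlier noted period $t'$ of the episode.

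(b) The adopted cap satisfies $\kappa\ge\kappa^*(G_{t''})$ for some noted period $t''$ of the episode.

In an episode that reaches stage 4, let $\gamma$ be the bias of $(\kappa,\tilde G,H)$. Let $\gamma^\circ$ be the bias of $(\kappa,G_{t'})$, where $t'$ is the first noted period for which $\kappa$ is safe. If there is no such period, put $\gamma^\circ=0$. For $g\in\{\gamma,\gamma^\circ\}$, define the martingale difference
$$\xi_t(g)=Y_t+g(s_{t+1})-\mathbb E_{G_t}[Y+g(s')\mid s_t,q_t].$$

**Proposition 2.** Assume (E1) and (E2). Let $J$ be an interval containing the window of the episode, and put $\epsilon=\Delta(J)+2/T$. For every run period $t\in J$ of the episode,
$$U\ge\max_J\rho^*-4\Lambda\epsilon,\tag{5}$$
$$U-R_t\le\gamma(s_{t+1})-\gamma(s_t)-\xi_t(\gamma)+4\Lambda\int_0^{I_t}\mathrm{rad}+2\Lambda\epsilon,\tag{6}$$
$$R_t\le\min_J\rho^*+\gamma^\circ(s_t)-\gamma^\circ(s_{t+1})+\xi_t(\gamma^\circ)+2\Lambda\epsilon.\tag{7}$$

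The proofs are in Appendices B and C. Neither $D$ nor the number of states appears in these inequalities.

## 5. Random Windows: Towards Parameter-Free

### 5.1 Design Overview

Long windows give accurate estimates. Short windows produce large rebates, which lead the DM to check whether a better policy has appeared. The `RW-SCORE` algorithm mixes window lengths at random. It restarts when its rewards fall well below its plans, or rise well above an earlier optimistic plan. The time between restarts is an *epoch*.

### 5.2 Design Details

The *dyadic intervals* of an epoch that starts at $t_0$ are
$$[\,t_0+i2^j,\ t_0+(i+1)2^j-1\,],\qquad i\ge0,\quad 0\le j\le\lceil\log_2T\rceil .$$
When such an interval begins, it is *marked* independently with probability $(i+1)^{-1/2}$.

In a run period $t$, let $U_t$ be the value $U$ of the current episode. Let $\underline U_t$ be the minimum of $1$ and of all such values in the epoch up to period $t$. A sum $\sum^{\rm run}$ ranges over run periods only. Put $\beta=C_0m^3\iota^5$, with the absolute constant $C_0$ of Lemma 8.

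**Algorithm 2 (`RW-SCORE`).** Start an epoch at $t_0=1$. In each period $t$:

1. Let $\sigma_t$ be the largest left endpoint of a marked interval of the epoch that contains $t$.
2. If $t-\sigma_t\in\{0,1,4,9,\dots\}$ or $\sigma_t\ne\sigma_{t-1}$, begin a new episode with window start $\sigma_t$.
3. Play one period of the current episode.
4. Start a new epoch at $t+1$ if either test fires.
   - **Test 1:** $\sum^{\rm run}_{w\in[t_0,t]}(U_w-R_w)>\beta\sqrt{t-t_0+1}$.
   - **Test 2:** Some marked interval $K$ ends at $t$, and $\sum^{\rm run}_{w\in K}R_w>|K|\,\underline U_t+\beta\sqrt{|K|}$.

### 5.3 Performance Analysis

**Theorem 1.** For every sequence of demand laws, `RW-SCORE` satisfies
$$\text{Dyn-Reg}_T\le Cm^3(\ln T)^7\left(\Gamma+BD+\frac{\min\{T,D\Gamma\}}{S}\right).$$
The same bound holds for $\mathrm{OPT}-\mathbb E\sum_tR_t$.

The proof is in Appendix D.

**Remark 2 (Indivisible Goods).** The last term is the cost of holding the smallest trial order. It vanishes for divisible goods, and it is at most $\Gamma$ whenever $S\ge\min\{D,\sqrt T\}$.

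**Remark 3 (Stationary Demand).** For $B=0$ and divisible goods, the regret against the optimal policy is $\tilde O(m^3\sqrt T)$ for every demand law. No density or lower bound on mean demand is required.

**Remark 4 (Computation).** Each episode solves one linear program and one inventory problem with known demand. We assume exact solutions. The state of the second problem has dimension of order $\ell$, and we do not claim a running time polynomial in the lead time.

## 6. The Perils of Drift in Inventory Control

We now show that both $\Gamma$ and $BD$ are necessary.

**Theorem 2.** Fix $\ell\ge0$, $h>0$ and $f\ge0$ with $h+f<1$. There are $c,D_0>0$, depending only on these, with the following property. Let $D_0\le\bar D\le T$, and let $S$ be arbitrary. Consider any policy, even one that knows the budgets below and observes all past demands. Among demand sequences with $\mu_t(1)\ge1/\bar D$ for all $t$:

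(a) for each $\bar B\in[1,T]$, some sequence with $B\le\bar B$ gives $\text{Dyn-Reg}_T\ge c\min\{T,\ \bar B^{1/3}T^{2/3}+\bar B\bar D\}$;

(b) for each $\bar L\in[T]$, some sequence with $L\le\bar L$ gives $\text{Dyn-Reg}_T\ge c\min\{T,\ \sqrt{\bar LT}+(\bar L-1)\bar D\}$.

*Proof.* It suffices to prove each term separately, on average over a random sequence of laws. We use demands $X_t\in\{0,1\}$ with means $p_t$, so that the expected sales given $I_t$ and $p_t$ are $p_tI_t$. Put $p_0=h/(1-f)\in(0,1)$.

Under a constant mean $p$, ordering $1$ whenever the system is empty gives cycles of expected length $\ell+1/p$ and expected reward $1-f-h/p$. Never ordering gives $0$. Hence
$$\rho_t^*\ge\frac{(1-f)(p_t-p_0)^+}{\ell+1}.\tag{8}$$

*The cost of learning.* Every order has size at most $1$, so the number of orders is at least the total sales. Therefore
$$\mathbb E\sum_tR_t\le(1-f)\sum_t\mathbb E[(p_t-p_0)I_t].$$

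Cut the horizon into blocks of length $n$. In each block let $p_t=p_0+\omega\varepsilon$, with an independent uniform sign $\omega$ and
$$\varepsilon=\frac{p_0(1-p_0)}{4(\ell+1)\sqrt n}.$$
The relative entropy of one such demand with respect to a demand of mean $p_0$ is at most $\varepsilon^2/(p_0(1-p_0))$. By Pinsker's inequality and the triangle inequality, the laws of a block under the two signs differ by at most $1/(2(\ell+1))$ in total variation. Thus $\mathbb E[\omega I_t]\le1/(4(\ell+1))$. Together with (8), this gives regret at least
$$\frac{(1-f)\varepsilon T}{4(\ell+1)}=\Omega(T/\sqrt n).$$

All means are at least $p_0/2$, which is allowed if $D_0\ge2/p_0$. For (a), take $n=\lceil(T/\bar B)^{2/3}\rceil$, so that $B\le2\varepsilon T/n\le\bar B$. For (b), take $n=\lceil T/\bar L\rceil$.

*The cost of stranded stock.* Let $n=\lfloor\bar D/2\rfloor$ and $g=(1-h-f)/(\ell+1)$. Use blocks of length $2n$, and in each draw $\nu$ independently and uniformly from $[n]$. The periods before the $\nu$-th are *busy*, with $p_t=1$ and $\rho_t^*\ge g$. The rest are *slow*, with $p_t=1/\bar D$.

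Given $\nu\ge i$, the stock on hand in the $i$-th period of the block is independent of $\nu$. Let $z_i$ be its conditional mean, and put $Z=\sum_{i\le n}z_i$.

The expected regret in the busy part is at least $g(n-1)/2-Z$. It is also at least $-1$. To see this, note that sales in any $\ell+1$ consecutive periods are at most $1$, and that the number of orders in the busy part is at least its sales minus $1$. The busy reward is therefore at most
$$(1-h-f)\Big\lceil\frac{\nu-1}{\ell+1}\Big\rceil+f\le g(\nu-1)+1 .$$

If $D_0\ge2/h$, a slow period has expected reward at most $-h\,\mathbb EI_t/2$. The stock on hand in period $\nu$ has mean $Z/n$. It stays unsold for $n$ periods with probability at least $1-n/\bar D\ge1/2$. So the slow part has regret at least $hZ/4$.

Combine the two bounds for the busy part with weights $h/4$ and $1-h/4$. The regret of a block is then at least $hg(n-1)/8-1$, which is $\Omega(\bar D)$ for large enough $D_0$.

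Use $M=\min\{\lfloor(\bar B+1)/2\rfloor,\lfloor T/(2n)\rfloor\}\ge1$ blocks, and keep demand slow afterwards. The later periods have nonnegative regret. There are at most $2M-1\le\bar B$ changes, each of size at most $1$. The total regret is $\Omega(\min\{T,\bar B\bar D\})$. For (b) with $\bar L\ge2$, take $\bar B=\bar L-1$. ∎

**Corollary 1.** In the setting of Theorem 2, suppose that $S\ge\min\{\bar D,\sqrt T\}$, which includes divisible goods. The minimax dynamic regrets under the two budgets are
$$\tilde\Theta\big(\min\{T,\ \bar B^{1/3}T^{2/3}+\bar B\bar D\}\big)\quad\text{and}\quad\tilde\Theta\big(\min\{T,\ \sqrt{\bar LT}+(\bar L-1)\bar D\}\big),$$
and `RW-SCORE` attains both.

In particular, neither censoring nor ignorance of the budgets changes these rates beyond logarithmic factors.

## 7. An Application to Integer Demand with Positive Probabilities

Cheung et al. (2019, Theorem 4) take $\ell=0$ and a capacity of $S$ units, and assume that each demand in $\{0,\dots,S\}$ has probability at least $\zeta$. With rewards normalized to a bounded range, and with known reward and transition budgets $B_r,B_p$, they prove the bound
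$$\tilde O\big(\zeta^{-1}S\,(1+B_r+B_p)^{1/3}T^{2/3}\big).$$

**Corollary 2.** In this model, without knowledge of $\zeta$, $B_r$ or $B_p$, `RW-SCORE` has dynamic regret
$$\tilde O\big(h^{-3}(\zeta S)^{-1}(1+B_p)^{1/3}T^{2/3}\big).$$

*Proof.* We have $\mu_t(1)\ge\zeta\sum_{j\le S}j/S\ge\zeta S/2$, so $1\le D\le2/(\zeta S)$. Both $\Gamma$ and $B$ are at most $2(1+B)^{1/3}T^{2/3}$. Apply Theorem 1 and Remark 1. ∎

Here $h$ is a ratio of per-unit costs and does not depend on $S$. Their bound does not involve $1/h$, so the comparison is for a fixed cost ratio. In the most favorable case $\zeta=\Theta(1/S)$, their bound grows as $S^2$, while ours is independent of $S$.

## 8. Conclusion

We have determined, up to logarithms, how the minimax dynamic regret of lost-sales inventory control depends on the horizon, the amount of change and the weakness of demand. The result allows a fixed cost, a lead time and censoring. Learning costs the same rate as in a two-armed bandit, and irreversibility adds the term $BD$.

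Two questions remain. We have not optimized the factor $m^3$. We also have not determined the optimal dependence on $S$ when $S<\min\{D,\sqrt T\}$.

## References

Agrawal, S., R. Jia. 2022. Learning in structured MDPs with convex cost functions: Improved regret bounds for inventory management. *Operations Research* 70(3).

Amiri, N. H., S. R. Sinclair, M. Udenio. 2026. Non-stationary inventory control with lead times. arXiv:2602.05799.

Auer, P., P. Gajane, R. Ortner. 2019. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

Bertsekas, D. P., S. E. Shreve. 1978. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.

Besbes, O., Y. Gur, A. Zeevi. 2014. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.

Chen, B. 2021. Data-driven inventory control with shifting demand. *Production and Operations Management* 30(5).

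Chen, Y., C.-W. Lee, H. Luo, C.-Y. Wei. 2019. A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. *COLT*.

Cheung, W. C., D. Simchi-Levi, R. Zhu. 2019. Non-stationary reinforcement learning: The blessing of (more) optimism. arXiv:1906.02922.

Hihat, M., S. Gaïffas, G. Garrigos, S. Bussy. 2023. Online inventory problems: Beyond the i.i.d. setting with online convex optimization. *NeurIPS*.

Huh, W. T., P. Rusmevichientong. 2009. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research* 34(1).

Jaksch, T., R. Ortner, P. Auer. 2010. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research* 11.

Mao, W., K. Zhang, R. Zhu, D. Simchi-Levi, T. Başar. 2020. Model-free non-stationary RL: Near-optimal regret and applications in multi-agent RL and inventory control. arXiv:2010.03161.

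Morton, T. E. 1969. Bounds on the solution of the lagged optimal inventory equation with no demand backlogging and proportional costs. *SIAM Review* 11(4).

Ortner, R., P. Gajane, P. Auer. 2019. Variational regret bounds for reinforcement learning. *UAI*.

Wei, C.-Y., H. Luo. 2021. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

Yuan, H., Q. Luo, C. Shi. 2021. Marrying stochastic gradient descent with bandits: Learning algorithms for inventory systems with fixed costs. *Management Science* 67(10).

Zhang, H., X. Chao, C. Shi. 2020. Closing the gap: A learning algorithm for lost-sales inventory systems with lead times. *Management Science* 66(5).

Zipkin, P. 2008. On the structure of lost-sales inventory models. *Operations Research* 56(4).

---

# Appendix

## A. Supplementary Details about the Inventory System

### A.1 Proof of Lemma 1

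The case $\kappa=0$ is trivial, so let $\kappa>0$. Let $V_\alpha$ be the optimal value of $(\kappa,G,H)$ with discount factor $\alpha<1$. The state and action sets are compact, the reward is upper semicontinuous, and the dynamics are continuous. By standard dynamic programming (Bertsekas and Shreve 1978), $V_\alpha$ satisfies the discounted optimality equation, and access to past demands does not increase it.

Let $s\le\bar s$ coordinatewise, and put $\delta=|\bar s|-|s|$. We run both systems on the same demands. Bars refer to the system started at $\bar s$.

*Less stock.* From $s$, copy the orders of a policy started at $\bar s$. The state remains coordinatewise smaller, so the cap is respected and holding costs are no larger. Sales are no larger in any period. Each missed sale reduces the difference in positions by the same amount, and this difference starts at $\delta$ and stays nonnegative. Hence $V_\alpha(s)\ge V_\alpha(\bar s)-\delta$.

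*More stock.* From $\bar s$, copy a policy started at $s$, but cancel the first $\delta$ units that it orders. Fixed costs do not increase.

Let $A_t$ be the initial stock on hand plus all deliveries through period $t$, and let $Z_t$ be the sales through period $t$. Then
$$Z_t=\min\{Z_{t-1}+X_t,A_t\},\qquad I_t=A_t-Z_{t-1}.$$
We have $A_t\le\bar A_t\le A_t+\delta$ for all $t$, and $\bar A_t=\max\{A_t,|\bar s|\}$ for $t>\ell$. Induction gives $\bar Z_t\ge Z_t$. This has three consequences.

- Discounted sales, which are a positive combination of the $Z_t$, do not decrease.
- When the copy places an order, its initial position plus total orders equals that of the original. Its position is therefore no larger, and the cap is respected.
- $\bar I_t\le I_t+\delta$ for all $t$.

Let $\tau$ be the least $j$ with $X_{\ell+1}+\dots+X_{\ell+j}\ge\kappa$. Then $\bar Z_{\ell+\tau}\ge|\bar s|$. For $t>\ell+\tau$, either $\bar A_t=A_t$ and $\bar I_t\le I_t$, or $\bar A_t=|\bar s|$ and $\bar I_t=0$. So the extra holding cost is at most $h\delta(\ell+\tau)$.

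Wald's identity for the demands truncated at $\kappa$ gives $\mathbb E\tau\le2\kappa/\mu_G(\kappa)\le64m$. Hence $V_\alpha(\bar s)\ge V_\alpha(s)-65hm\,\delta$.

*Conclusion.* Comparing two states with their coordinatewise minimum shows that $V_\alpha$ is $65hm$-Lipschitz in the $1$-norm. Also $(1-\alpha)V_\alpha(0)\in[0,1]$. By the Arzelà–Ascoli theorem, along some sequence $\alpha\uparrow1$ these numbers converge, and $V_\alpha-V_\alpha(0)$ converges uniformly to a function $\gamma$. The optimality equation passes to the limit and gives (1). The maximum is attained by upper semicontinuity.

As a function of the demand $x$, the quantity $\phi(x)=Y+\gamma(s')$ has Lipschitz constant at most $1+65hm\le\Lambda$, and is constant for $x\ge I$. For finite $S$, interpolate it linearly. The identity $\mathbb E_G\phi=\phi(0)+\int_0^1\phi'G$ now gives (2). ∎

### A.2 Proof of Lemma 2

Given a policy with orders $q_t$, let a copy order $\tilde q_t=\min\{q_t,\kappa-|\tilde s_t|\}$. Put $u_t=q_t-\tilde q_t$. The copy's state is coordinatewise smaller, its fixed costs are no larger, and it misses at most $\sum_tu_t$ in sales. We claim that in every period $w$,
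$$I_w-\tilde I_w\ge\sum_{t\le w-\ell}u_t\,\mathbf 1[X_t+\dots+X_{w-1}<\kappa].\tag{9}$$

If the sum is nonzero, let $t_1$ index its first nonzero term. After ordering at $t_1$, the copy has position exactly $\kappa$, all of which is delivered by $t_1+\ell$. Since $X_{t_1}+\dots+X_{w-1}<\kappa$, both systems meet all demand in periods $t_1+\ell,\dots,w-1$. The gap in stock on hand cannot shrink in those periods, and it grows by $u_t$ at time $t+\ell$. Thus $I_w-\tilde I_w\ge\sum_{t=t_1}^{w-\ell}u_t$, which proves (9).

For $t+\ell\le w\le t+2m$, the indicator in (9) is independent of $u_t$. Markov's inequality for the demands truncated at $\kappa$ shows that it equals $1$ with probability at least $1-2m\theta=1/2$. There are at least $2/h$ such periods $w$. So for $t\le n-2m$, the reduction $u_t$ saves at least $\mathbb Eu_t$ in expected holding cost, which pays for its missed sales. The last $2m$ reductions lose at most $2m$. ∎

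### A.3 Proof of Lemma 3

(a) The cap $0$ is always safe. If no level is ample for all of $\mathcal G$, some member has $\mu_G(1)>\theta$, and the cap $1$ costs nothing. If $y>y_0$, the preceding level $y'\ge y/2$ has $\mu_G(y')>\theta y'$ for some member. Then $y$ is safe for that member, and Lemma 2 bounds its cost.

It remains to bound the cost when $y=y_0$. By Lemma 2, it suffices to show that a policy with cap $y_0$ earns at most $2/T$ per period in expectation. If $S\ge T$, this holds because $y_0\le2/T$. If $S<T$, then $I_t\in\{0,y_0\}$, and the expected reward is at most $(\theta-h)I_t\le0$.

(b), (c) By (a), $\rho(\kappa^*(G'),G')\ge\rho(G')-2/T$. Let $\gamma'$ be the bias of this system. Run its optimal policy from the empty state, but with demand $G$ and holding function $H$. By (1) and (2), in each period the conditional mean of the reward plus $\gamma'(s')-\gamma'(s)$ is at least
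$$\rho(G')-\frac2T+hI-H(I)-\Lambda\int_0^I|G-G'| .$$
The bias terms telescope, which proves (c). Taking $H(x)=hx$ gives $\rho(G)\ge\rho(G')-2/T-\Lambda d(G,G')$, and (b) follows by symmetry. ∎

### A.4 Proof of Proposition 1

Call an interval $J\subseteq[T]$ *calm* if $\Delta(J)\le|J|^{-1/2}$. Subintervals of calm intervals are calm. On a calm interval, Lemma 3(b) gives
$$\Delta(J)+\frac2T\le\frac3{\sqrt{|J|}},\qquad\max_J\rho^*-\min_J\rho^*\le\frac{3\Lambda}{\sqrt{|J|}}.\tag{10}$$
Put $n^*=\min\{L,\,1+2B^{2/3}T^{1/3}\}$, so that $\sqrt{n^*T}\le2\Gamma$.

**Lemma 5.** A family of non-calm intervals, any two of which share at most one period, has at most $n^*-1$ members. Moreover, $[T]$ has a partition into at most $n^*$ calm intervals.

*Proof.* The members use disjoint sets of transitions $(t,t+1)$, and each contains a change. So there are at most $L-1$ of them, and their total length is at most $2T$. Each satisfies $\Delta(J)^{2/3}|J|^{1/3}>1$. By Hölder's inequality, there are at most $B^{2/3}(2T)^{1/3}$.

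For the partition, take maximal calm intervals from left to right. Each one except the last becomes non-calm when extended by one period. ∎

Now take a calm interval $J$ and any policy, and condition on the history before $J$. Emptying the system at the start of $J$ loses at most $1$, by the "less stock" argument of A.1. Imposing the cap $\kappa^*(\{G_t:t\in J\})$ loses at most $2m+2$.

This cap is safe for some $G_{t'}$ with $t'\in J$. By (1) and (2), a capped policy earns at most $|J|(\rho^*_{t'}+\Lambda\Delta(J))+\Lambda$ in expectation. By (10), the original policy earns at most $\sum_J\rho_t^*+Cm\sqrt{|J|}$. Sum over the partition of Lemma 5 and apply the Cauchy–Schwarz inequality. ∎

## B. Proof of Lemma 4

We use the Azuma–Hoeffding inequality in the following form. Suppose each of $n$ martingale differences lies, given the past, in an interval of length $\lambda$. Then their sum exceeds $\lambda\sqrt{\iota n}$ in absolute value with probability at most $2e^{-2\iota}$. Sequences that stop early are padded with zeros.

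Fix a window and a point $x$. The event $I_t>x$ is determined before $X_t$ is drawn, and on it $\mathbf 1[Y_t>x]=\mathbf 1[X_t>x]$. Apply the inequality to the first $n$ such periods of the window, for each $n\le T$. The integrand in (E1) is then nonzero at $x$ with probability at most $2Te^{-2\iota}$, and it never exceeds $1$. By Fubini's theorem and Markov's inequality, (E1) fails for this window with probability at most $2T^2e^{-2\iota}$. There are at most $T^2$ windows.

In a noted period $t$ at level $y$, sales lie in $[0,y]$ and have conditional mean $\mu_t(y)$. At most $T$ tests begin, and $\sqrt{\iota/k}\le\theta/4$. So (E2) fails with probability at most $2Te^{-2\iota}$. Since $e^{-\iota}\le T^{-8}$, the probability bound follows.

Assume (E2). A level $y'$ that passes has a noted period $t'$ with $\mu_{t'}(y')\ge\theta y'/4$. Both $y'$ and the next level are then safe for $G_{t'}$. Since the cap $0$ is always safe, this proves (a).

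A level that fails is ample for $G_{t''}$ at one of its noted periods $t''$. If no level fails, then $\kappa=1$. In both cases (b) follows from the definition of $\kappa^*$. ∎

## C. Proof of Proposition 2

For $w\in J$ and $x<\kappa$, the number $\bar G(x)$ is an average of values $G_t(x)$ with $t\in J$. Hence
$$|\bar G(x)-G_w(x)|\le\sum_{t,t+1\in J}|G_{t+1}(x)-G_t(x)| .$$
Integrating and using (E1) gives $\mathrm{pen}(G_w)\le\epsilon$. By Lemma 4(a), one of these laws is feasible in (3), so $\mathrm{pen}(\tilde G)\le\epsilon$ as well. Therefore
$$\int_0^x|\tilde G-G_w|\le2\int_0^x\mathrm{rad}+2\epsilon\qquad(x\le\kappa,\ w\in J).\tag{11}$$
By Lemma 3(b), the values of $\rho^*$ on $J$ differ by at most $\Lambda\epsilon$.

For (5), take $t''$ from Lemma 4(b). By (4) and (11), Lemma 3(c) applies with $G=\tilde G$, $G'=G_{t''}$ and $\eta=2\Lambda\epsilon$. Thus
$$U\ge\rho^*_{t''}-2\Lambda\epsilon-2/T\ge\max_J\rho^*-4\Lambda\epsilon .$$

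For (6), the chosen order attains the maximum in (1), so
$$U-R_t=\gamma(s_{t+1})-\gamma(s_t)-\xi_t(\gamma)+\big(hI_t-H(I_t)\big)+(\mathbb E_{\tilde G}-\mathbb E_{G_t})[Y+\gamma(s')].$$
Now use (2), (4) and (11).

For (7), the chosen order is feasible in the system $(\kappa,G_{t'})$. Its equation (1), together with (2), gives
$$R_t\le\rho(\kappa,G_{t'})+\gamma^\circ(s_t)-\gamma^\circ(s_{t+1})+\xi_t(\gamma^\circ)+\Lambda\epsilon .$$
Finally, $\rho(\kappa,G_{t'})\le\rho^*_{t'}\le\min_J\rho^*+\Lambda\epsilon$. ∎

## D. Proof of Theorem 1

We bound the regret in run periods (D.4) and in idle periods (D.5) separately. Only the second bound involves $D$.

### D.1 Further Events

Consider a dyadic interval $K\subseteq[T]$ that begins during its epoch. Call it *revealing* if it is calm and
$$\rho^*_{\min K}-\underline U_{\min K-1}>2\beta/\sqrt{|K|},$$
where $\underline U=1$ before the first period of the epoch. Whether $K$ is revealing is determined before its mark is drawn.

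**Lemma 6.** With probability at least $1-C/T$, the following hold.

- **(E3)** For every interval $J$ and level $y$, if $\sum_JX_t<y$ then $\sum_J\mu_t(y)\le3\iota y$.
- **(E4)** For every interval $J$, both $\sum_J^{\rm run}\xi_t(\gamma)$ and $\sum_J^{\rm run}\xi_t(\gamma^\circ)$ are at most $\Lambda\sqrt{\iota|J|}$ in absolute value. Each term uses the bias of its own episode.
- **(E5)** In every epoch, at most $2\iota\sqrt n$ of any $n$ consecutive dyadic intervals of one length are marked.
- **(E6)** In every epoch and for every length, the revealing intervals that precede the first marked revealing interval have marking probabilities summing to at most $\iota$. If none is marked, this applies to all of them.

*Proof.* For (E3), put $v_t=\min\{X_t,y\}/y$. Since $e^{-v}\le1-v/2$ on $[0,1]$, we have $\Pr(\sum_Jv_t<1)\le\exp(1-\frac12\sum_J\mathbb Ev_t)$. This is at most $e^{-\iota}$ when $\sum_J\mathbb Ev_t>3\iota$.

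For (E4), both biases are determined when the run begins. By A.1, the Azuma–Hoeffding inequality applies with $\lambda=\Lambda$.

For (E5), imagine that the marks for every possible epoch start are drawn in advance. The number $Z$ of marks among $n$ consecutive intervals has mean at most $2\sqrt n$, and $\mathbb Ee^Z\le e^{2\mathbb EZ}$. Thus $Z\le4\sqrt n+\iota\le2\iota\sqrt n$ except with probability $e^{-\iota}$.

For (E6), fix an epoch start and a length, and go through the revealing intervals in order. Multiply the indicator that none has been marked by the exponential of the sum of their marking probabilities. This process is a supermartingale, because $(1-p)e^p\le1$. It exceeds $e^\iota$ with probability at most $e^{-\iota}$.

A union bound over at most $C\iota T^3$ events completes the proof. ∎

From now on assume (E1)–(E6). Their failure contributes at most $C$ to the expected regret.

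An interval $[a,b]$ is a *sell-off at level $y$* if:

- the position after ordering in period $a$ is at most $y$;
- no order is placed in $(a,b]$;
- either $b=a$, or the system is nonempty at the start of period $b$.

All stock is on hand by period $a+\ell$, so the demand in $[a+\ell,b-1]$ totals less than $y$. By (E3),
$$\sum_{t=a+\ell}^{b-1}\mu_t(y)\le3\iota y.\tag{12}$$

Every sell-off is also one at level $1$, and $\rho_t^*\le\mu_t(1)\le1$. Hence the sum of $\rho_t^*$ over a sell-off is at most $\ell+1+3\iota$, however long it lasts. The idle periods of an episode consist of at most $k\iota+1$ sell-offs, so
$$\sum_{\text{idle periods of one episode}}\rho_t^*\le Cm^3\iota^3.\tag{13}$$

### D.2 Counting Episodes and Confidence Radii

Call $J$ *anchored* if it is an initial segment of a marked interval and lies within that interval's epoch. Every initial segment of an epoch is anchored. If $J$ is anchored, an episode begins at $\min J$, and $\sigma_t\ge\min J$ for all $t\in J$. So Proposition 2 applies to every run period in $J$.

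Write $\mathrm{rad}_t$ for the radius function in use in run period $t$.

**Lemma 7.** An anchored interval $J$ meets at most $12\iota^2\sqrt{|J|}$ episodes, and
$$\sum\nolimits^{\rm run}_{t\in J}\int_0^{I_t}\mathrm{rad}_t\le24\,\iota^{5/2}\sqrt{|J|}.$$

*Proof.* At most $3|J|/2^j$ dyadic intervals of length $2^j\le|J|$ meet $J$, and at most two of each greater length do. There are at most $\iota$ lengths. So (E5) gives
$$\sum_{K\text{ marked}}\sqrt{|K\cap J|}\le4\iota^2\sqrt{|J|}.\tag{14}$$

An episode in $J$ begins either at a square offset within a marked interval that starts in $J$, or just after the end of a marked interval that meets $J$. Each $K$ accounts for at most $3\sqrt{|K\cap J|}$ beginnings. This proves the first claim.

Assign each run period $t\in J$ to one marked $K\ni t$ with $\min K=\sigma_t$. Fix $K$ and $x$, and put $n=|K\cap J|$. Because episodes restart at square offsets, the plan used at $t$ is at most $2\sqrt n$ periods old. If $t$ is the $i$-th period of $K$ with stock above $x$, that plan therefore has $N(x)\ge i-3\sqrt n$. Also $\mathrm{rad}_t(x)\le1$ for $x<I_t$. Hence
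$$\sum_{t\text{ assigned to }K}\mathbf 1[I_t>x]\,\mathrm{rad}_t(x)\le3\sqrt n+1+2\sqrt{\iota n}\le6\sqrt{\iota n}.$$
Integrate over $x\in[0,1]$ and apply (14). ∎

### D.3 Calm Intervals and the Tests

**Lemma 8.** If the absolute constant $C_0$ is large enough, every calm anchored interval $J$ of length $n$ satisfies:

(a) $U_t\ge\max_J\rho^*-\beta/(2\sqrt n)$ in every run period of $J$;

(b) $\sum_J^{\rm run}(U_t-R_t)\le\beta\sqrt n/2$;

(c) $n\max_J\rho^*-\beta\sqrt n/2\le\sum_J^{\rm run}R_t\le n\min_J\rho^*+\beta\sqrt n/2$.

*Proof.* Apply Proposition 2, where $\epsilon\le3/\sqrt n$ by (10). Inequality (5) gives (a) with error $12\Lambda/\sqrt n$.

In (6) and (7), the bias terms telescope to at most $\Lambda$ per episode, since runs start empty. Summing (6), with (E4) and Lemma 7, gives (b) with bound $C\Lambda\iota^{5/2}\sqrt n$. Summing (7), and using $\min_J\rho^*\ge0$, gives the upper bound in (c) with an error of the same order.

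The two estimates just obtained for (a) and (b) imply
$$\sum\nolimits_J^{\rm run}R_t\ge\sum\nolimits_J^{\rm run}\rho_t^*-C\Lambda\iota^{5/2}\sqrt n .$$
By (13) and Lemma 7, the idle periods contribute at most $Cm^3\iota^5\sqrt n$ to $\sum_J\rho_t^*$. With (10), this gives the lower bound in (c). None of the constants used here depends on $C_0$. ∎

Lemma 8 has two consequences.

*There are at most $n^*$ epochs.* Suppose the epoch so far, $E=[t_0,t]$, is calm. Test 1 does not fire, by (b). For a marked $K\subseteq E$, part (c) for $K$ and part (a) for $E$ give
$$\sum\nolimits_K^{\rm run}R_w\le|K|\min_K\rho^*+\frac\beta2\sqrt{|K|}\le|K|\,\underline U_t+\beta\sqrt{|K|}.$$
So Test 2 does not fire either. Every epoch except the last is therefore non-calm, and Lemma 5 applies.

*An epoch $E$ has at most $2\iota\sqrt{|E|/2^j}$ revealing intervals of each length $2^j\le|E|$.* Suppose that a revealing interval $K$ is marked and the epoch lasts through $\max K$. By (c), and since $\underline U$ is nonincreasing,
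$$\sum\nolimits_K^{\rm run}R_w\ge|K|\rho^*_{\min K}-\frac\beta2\sqrt{|K|}>|K|\,\underline U_{\max K}+\beta\sqrt{|K|}.$$
Thus Test 2 fires. So all revealing intervals of a given length, except possibly the last, are unmarked. Each has marking probability at least $(2|E|/2^j)^{-1/2}$, and the claim follows from (E6).

### D.4 Regret in Run Periods

Test 1 does not fire before the last period of an epoch $E$. Hence
$$\sum\nolimits_E^{\rm run}(U_t-R_t)\le\beta\sqrt{|E|}+2.\tag{15}$$

It remains to bound $\sum^{\rm run}(\rho_t^*-U_t)$. Intersect the epochs with the partition of Lemma 5. This gives at most $2n^*$ calm intervals. On one such interval $J$, put $z_t=\min_J\rho^*-\underline U_t$. This sequence is nondecreasing and at most $1$. By (10),
$$\sum\nolimits_J^{\rm run}(\rho_t^*-U_t)\le3\Lambda\sqrt{|J|}+\sum_Jz_t^+ .$$

Let $\lambda_j=2\beta\,2^{-j/2}$ and $j^*=\lfloor\log_2|J|\rfloor$. Since $\lambda_0\ge1$,
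$$z_t^+\le\lambda_{j^*}+\sum_{j=1}^{j^*}\lambda_{j-1}\mathbf 1[z_t>\lambda_j].$$

The set $\{t\in J:z_t>\lambda_j\}$ is a final segment of $J$. Every dyadic interval of length $2^j$ that lies in this segment and starts after its first period is revealing. So the segment has at most $2^j(2+r_j(J))$ periods, where $r_j(J)$ counts the revealing intervals of that length inside $J$. Therefore
$$\sum_Jz_t^+\le C\beta\Big(\sqrt{|J|}+\sum_{j\le j^*}2^{j/2}r_j(J)\Big).$$

By D.3, the terms $2^{j/2}r_j(J)$ sum to at most $2\iota^2\sqrt{|E|}$ over all $j$ and all $J$ in one epoch $E$. Adding (15) and using the Cauchy–Schwarz inequality, we obtain
$$\sum\nolimits^{\rm run}_{[T]}(\rho_t^*-R_t)\le C\beta\iota^2\sqrt{n^*T}\le Cm^3\iota^7\,\Gamma.\tag{16}$$

### D.5 Regret in Idle Periods

Lemma 7, applied to each epoch, shows that there are at most $24\iota^2\Gamma$ episodes. Each places at most $k\iota$ trial orders. By (13),
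$$\sum_{\rm idle}(\rho_t^*-R_t)\le Cm^3\iota^5\,\Gamma+\sum_{\rm idle}I_t.\tag{17}$$

Every idle period with $I_t>0$ lies in a sell-off of one of two kinds. The first kind starts with a trial order at level $y$. The second starts just after a run with cap $y$. We follow each sell-off until the system is empty or the horizon ends, even across later episodes, and charge it to the episode that bought the stock. An episode is charged at most $k\iota+1$ sell-offs.

The *tenure* of an episode that places an order is the interval from its first order until just before the first order of a later episode, or until $T$ if there is none. Tenures are disjoint. An episode's tenure contains its noted periods. It also contains all sell-offs charged to it, because later episodes wait for an empty system before ordering.

Consider a charged sell-off $[a,b]$ at level $y$, and put $n=(b-a-\ell)^+$. It contributes at most $\ell+1+yn$ to $\sum_{\rm idle}I_t$. Concavity gives $\mu_t(y)\ge y\mu_t(1)$. So (12), together with $n\le T$, implies
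$$n\le3\iota D.\tag{18}$$
We bound $yn$ in three cases.

**Case 1: a trial at level $y_0$.** There are at most $k$ of these per episode, and they are disjoint in time. By (18), their terms $yn$ total at most
$$y_0\min\{T,\ 72k\iota^3D\Gamma\}\le Cm^2\iota^4\Big(1+\frac{\min\{T,D\Gamma\}}S\Big).$$

**Case 2: any other sell-off with $n\le192m\iota$.** Here $yn\le192m\iota$. These terms, together with the terms $\ell+1$ of all sell-offs, total at most $Cm^3\iota^5\Gamma$.

**Case 3: any other sell-off with $n>192m\iota=48\iota/\theta$.** By (12), some period $w$ of the sell-off has $\mu_w(y)<\theta y/16$. By Lemma 4(a), an earlier noted period $t'$ of the charged episode has $\mu_{t'}(y)\ge\theta y/8$. Both periods lie in its tenure $J$, so
$$\frac{\theta y}{16}\le d(G_{t'},G_w)\le\Delta(J).$$
With (18), this gives $yn\le192m\iota D\,\Delta(J)$. Since tenures are disjoint, these terms total at most
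$$(k\iota+1)\cdot192m\iota DB\le Cm^3\iota^3BD .$$

### D.6 Finalizing the Proof

Adding (16), (17) and the three cases gives
$$\text{Dyn-Reg}_T\le Cm^3\iota^7\Big(\Gamma+BD+\frac{\min\{T,D\Gamma\}}S\Big).$$
Since $\iota\le C\ln T$, this is the first claim of Theorem 1. The second follows from Proposition 1. ∎
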